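\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\Mreg}{\mathcal{M}_{\mathrm{reg}}}
\newcommand{\Mstar}{\mathcal{M}_{\star}}
\newcommand{\clo}{\underline{c}}
\newcommand{\chigh}{\overline{c}}

\begin{document}
\title{\bf Shape without scale by missed detection:\\
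a short proof of Qi's identifiability dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A nonnegative latent variable has density $Ls^\alpha(1+o(1))$ at the origin and is
seen only through an unknown non-additive Markov kernel. Qi (2026) proved that, under
regularity axioms on the lower edge of the kernel, the observed law determines the
shape $\alpha$, but in general neither the scale $L$ nor the probability $p_\tau$ of
falling below a threshold. We give a short proof of both halves under the same
hypotheses. The positive half is one pointwise inequality, integrated once. For the
negative half we use a detector that sometimes misses an event. The data then see
only the product of the latent density and the detection probability, so any two
positive densities on $(0,1]$ with the same shape can be confounded. The argument also
gives more than the original theorem: it yields the exact minimax risks over the
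exhibited classes, and a variant shows that $L$ and $p_\tau$ are unidentifiable in
every non-empty regularity class.
\end{abstract}

\section{Introduction}

\subsection{A tail seen through an unknown detector}

Let $S\ge0$ be the safety margin left in a near-accident, so that $S=0$ means a
collision. When $S=s$, a detector returns a random score with law $K(\cdot\mid s)$.
The analyst has independent scores and knows neither $K$ nor the law $F$ of $S$.
Suppose that $F$ has density $f(s)\sim Ls^\alpha$ as $s\downarrow0$. One would like
to learn the \emph{shape} $\alpha$, the \emph{scale} $L$, and the \emph{exceedance}
$p_\tau=F([0,\tau])$ at a given threshold $\tau$.

\citet{Qi2026} formulated this problem and answered it with a dichotomy: the shape
can be recovered, and the other two quantities cannot. The model and the dichotomy
are due to that paper. Our purpose is to give a simpler proof.

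\subsection{Model and results}

The scores have law $Q=KF$. The axioms require the lower edge $\ell(s)$ of
$K(\cdot\mid s)$ to leave its limit $a=\ell(0+)$ at a linear rate. They also require
the conditional mass within $h$ of that edge to be of order $h^{\beta+1}$, with
$\beta$ known. These conditions define a lean class $\Mstar$. Further conditions on
the edge, bias, spread and non-additivity of $K$ define a regularity class
$\Mreg\subseteq\Mstar$.

The positive half says that $Q$ determines $\alpha$ over $\Mstar$, whatever the
constants of the class (Theorem~\ref{thm:shape}). The negative half says that, for
suitable constants, two members of $\Mreg$ have the same $Q$ and the same $\alpha$
but differ in both $L$ and $p_\tau$ (Theorem~\ref{thm:scale}).

\subsection{Mechanism}

A score exceeds $a$ by the sum of two nonnegative terms: the displacement
$\ell(S)-a$ of the edge, and the excess of the score over $\ell(S)$. For the sum to be
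at most $h$, it is necessary that both terms be at most $h$ and sufficient that both
be at most $h/2$. Each of these two events has probability of order
$h^{\alpha+1}h^{\beta+1}$. This gives the shape.

Now let the detector register an event of margin $s$ with probability $\pi(s)$, and
return a fixed default score otherwise. The observed law depends on $f$ and $\pi$
only through $\pi f$. Two densities $f_0,f_1$ are therefore confounded by the identity
\[
\frac{f_1}{f_0+f_1}\cdot f_0\;=\;\frac{f_0}{f_0+f_1}\cdot f_1 .
\]
The axioms require both fractions to stay away from zero as $s\downarrow0$, and this
happens exactly when the two shapes agree.

\subsection{Contributions}

\begin{itemize}
\item \textbf{The shape half from one inequality.} Inequality~\eqref{eq:point} gives
the endpoint and the exponent of $Q$ together. No Beta integral is evaluated, and the
latent law enters only through its distribution function.
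\item \textbf{The scale half from a different witness.} Our two kernels have the same
supports, with $\ell(s)=s$. The axioms are read off those supports, and the class
constants are fixed before the pair is chosen.
\item \textbf{Stronger conclusions.} The two values of $(L,p_\tau)$ can be prescribed
freely, which determines the minimax risks (Corollary~\ref{cor:minimax}). A variant of
the witness works in every non-empty $\Mreg$ (Proposition~\ref{prop:all}).
\end{itemize}

\subsection{Positioning and outline}

Both devices are old. The comparison of a sum with its two terms is folklore, and the
confounding of a density with a response probability is the selection problem studied
by \citet{Manski1989}. What we add is the observation that they suffice for the
dichotomy. No result of \citet{Qi2026} is used.

Section~\ref{sec:app} interprets the witness, and Section~\ref{sec:setup} gives the
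model. Sections~\ref{sec:results} and~\ref{sec:witness} state the results and the
construction. Sections~\ref{sec:related} and~\ref{sec:scope} discuss earlier work and
scope. The proof of the dichotomy is completed in
Sections~\ref{s:bound}--\ref{s:bridge} of the Supplementary Material.
Sections~\ref{s:sharp} and~\ref{s:all} contain complements on which it does not depend.

\section{A motivating measurement problem}\label{sec:app}

In the application of \citet{Qi2026}, $S$ is the least time-to-collision during an
encounter between two road users, and the score is computed from video. Suppose that
the tracker occasionally fails to notice the close approach. It then files the
encounter as harmless, with a nominal score larger than any true conflict margin. A
site with many close calls and a poor tracker can produce the same records as a site
with few close calls and a good tracker. Section~\ref{sec:witness} turns this picture
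into a pair of models. The picture is only an illustration, and we make no empirical
claim about trackers.

\section{Setup and the model class}\label{sec:setup}

The definitions in this section are those of \citet[Sect.~3]{Qi2026}.

\subsection{The model pair and the observed law}

A \emph{pair} $(F,K)$ consists of a Borel probability law $F$ on $[0,\infty)$ and a
Markov kernel $K$ from $[0,\infty)$ to $[0,\infty]$ with $K([0,\infty)\mid s)>0$ for
every $s$. Its observed law is
\[
Q=KF=\int K(\cdot\mid s)\,F(ds).
\]
Let $\ell(s)$ and $u(s)$ be the infimum and supremum of
$\supp K(\cdot\mid s)\cap[0,\infty)$. The \emph{width} is $w(s)=u(s)-\ell(s)$ and the
\emph{offset} is $m(s)=\frac12(\ell(s)+u(s))-s$. We write $F(x)$ for $F([0,x])$, and
$\sim$ between functions whose ratio tends to $1$.

\subsection{The axioms}

A tuple of \emph{class constants} is admissible if
\[
\beta\ge0,\qquad \bar b<\infty,\qquad 0<c_-\le c_+<\infty,\qquad
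0<\tau<s_R\le\bar s_0,\qquad 0<s_A\le\bar s_0 .
\]
These constants are common to the class. Every other quantity below may depend on the
pair.
\begin{itemize}
\item[\textbf{A1}] $F(\{0\})=0$, and on some interval $(0,s_0)$ with $s_0\ge\bar s_0$
the law $F$ has a density with $f(s)\sim Ls^\alpha$ as $s\downarrow0$, where
$0<L<\infty$ and $0\le\alpha<\infty$.
\item[\textbf{A2}] $w$ is finite everywhere, and $K(\{+\infty\}\mid s)=0$ for
$s\le s_A$.
\item[\textbf{A3}] $|m|\le\bar b$ everywhere, and $m\not\equiv0$.
\item[\textbf{A4}] $w(s)/s\to\infty$ as $s\downarrow0$.
\item[\textbf{A5}] The limit $a=\ell(0+)$ exists and is finite. With the convention
$\ell(0)=a$, the map $\ell$ is nondecreasing on $[0,\infty)$, and
$c_-(s'-s)\le\ell(s')-\ell(s)\le c_+(s'-s)$ for $0\le s\le s'\le s_R$.
\item[\textbf{A6}] There is $c_K:(0,s_R]\to(0,\infty)$ such that
\[
\frac{K([\ell(s),\ell(s)+h]\mid s)}{c_K(s)\,h^{\beta+1}}\longrightarrow1
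\quad\text{as }h\downarrow0,\text{ uniformly in }s\in(0,s_R],
\]
and both $\clo=\liminf_{s\downarrow0}c_K(s)$ and
$\chigh=\limsup_{s\downarrow0}c_K(s)$ lie in $(0,\infty)$.
\item[\textbf{NA}] There is no real random variable $Z$ such that
$K(\cdot\mid s)=\Law(s+Z)$ for $F$-almost every $s$.
\end{itemize}
The weaker axiom \textbf{A5}$^-$ is A5 with the increment condition replaced by
\begin{equation}\label{eq:corridor}
c_-s\le\ell(s)-a\le c_+s\qquad(0<s\le s_R).
\end{equation}

\subsection{Model classes and identifiability}

\begin{definition}[The two classes]
The \emph{lean class} $\Mstar$ consists of the pairs satisfying A1, A5$^-$ and A6.
The \emph{regularity class} $\Mreg\subseteq\Mstar$ consists of those satisfying A1--A6
and NA. A functional is \emph{identifiable} over a class if it agrees on any two
members with the same observed law.
\end{definition}

Integrating A1 gives
\begin{equation}\label{eq:cdf}
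F(x)\sim\frac{L}{\alpha+1}\,x^{\alpha+1}\qquad(x\downarrow0).
\end{equation}
So $F$ determines $\alpha$ and $L$, and the estimand $\psi(F)=(\alpha,L,p_\tau)$, with
$p_\tau=F(\tau)$, is well defined.

\section{Main results}\label{sec:results}

\begin{lemma}[Near-edge exponent]\label{lem:exponent}
Let $(F,K)\in\Mstar$. Then $a=\min\supp Q$, and for all small $h>0$,
\begin{equation}\label{eq:twosided}
\varkappa_-L\,h^{\alpha+\beta+2}\le Q([a,a+h])\le\varkappa_+L\,h^{\alpha+\beta+2},
\end{equation}
where $\varkappa_\pm\in(0,\infty)$ depend only on $\alpha,\beta,c_-,c_+,\clo,\chigh$.
\end{lemma}

The lemma is proved in Section~\ref{s:bound}. It gives the positive half, Theorem~4.2
and Corollary~4.3 of \citet{Qi2026}.

\begin{theorem}[Shape identifiability]\label{thm:shape}
For every admissible tuple of class constants, $\alpha$ is identifiable over $\Mstar$,
and hence over $\Mreg$.
\end{theorem}

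\begin{proof}
Taking logarithms in \eqref{eq:twosided},
\[
\alpha=\lim_{h\downarrow0}\frac{\log Q([a,a+h])}{\log h}-\beta-2,
\qquad a=\min\supp Q .
\]
This expresses $\alpha$ through $Q$ and the class constant $\beta$.
\end{proof}

The negative half, Theorem~4.5 of \citet{Qi2026}, asserts that one confounding pair
exists for one admissible tuple. We prove it in the following stronger form.

\begin{theorem}[Scale and exceedance non-identifiability]\label{thm:scale}
Take any admissible class constants with
\begin{equation}\label{eq:constants}
c_-\le1\le c_+,\qquad\bar b\ge1,\qquad\bar s_0\le1,
\end{equation}
for instance $c_\pm=\bar b=\bar s_0=s_R=s_A=1$, $\tau=\frac12$ and any $\beta\ge0$.
Let $\alpha\ge0$, and let $(L_0,p_0)$ and $(L_1,p_1)$ be any two points of
$(0,\infty)\times(0,1)$. Then there are $(F_0,K_0),(F_1,K_1)\in\Mreg$ with
\[
K_0F_0=K_1F_1,\qquad\psi(F_0)=(\alpha,L_0,p_0),\qquad\psi(F_1)=(\alpha,L_1,p_1).
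\]
In particular, $L$ and $p_\tau$ both fail to be identifiable over $\Mreg$.
\end{theorem}

The pair is defined in Section~\ref{sec:witness} and verified in
Section~\ref{s:pair}. The statistical consequences follow by the standard two-point
argument, as in \citet[Lemma~4.6]{Qi2026}. An \emph{estimator} $\hat\phi_n$ is a real
Borel function of $n$ independent draws from $Q$.

\begin{lemma}[Two-point bound]\label{lem:bridge}
Suppose that a real functional takes values $\phi_0\ne\phi_1$ at two members with the
same observed law $Q$, and let $\Delta=|\phi_0-\phi_1|$. For every $n$ and every
estimator, under $Q^{\otimes n}$,
\[
\max_{i=0,1}\E|\hat\phi_n-\phi_i|\ge\frac\Delta2,\qquad
\max_{i=0,1}\PP\Bigl(|\hat\phi_n-\phi_i|\ge\frac\Delta2\Bigr)\ge\frac12 .
\]
Hence no sequence of estimators is consistent at both members, and none is uniformly
consistent, in mean or in probability, over a class containing them.
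\end{lemma}

\begin{corollary}[Minimax risks]\label{cor:minimax}
Under \eqref{eq:constants}, the conclusions of Lemma~\ref{lem:bridge} hold over
$\Mreg$ for both $L$ and $p_\tau$. Moreover, for every $n$,
\[
\inf_{\hat L_n}\sup_{\Mreg}\E|\hat L_n-L|=\infty,\qquad
\inf_{\hat p_n}\sup_{\Mreg}\E|\hat p_n-p_\tau|=\tfrac12 .
\]
\end{corollary}

\begin{proof}
In Theorem~\ref{thm:scale}, $|L_0-L_1|$ can be arbitrarily large and $|p_0-p_1|$
arbitrarily close to $1$. Lemma~\ref{lem:bridge} gives the lower bounds. The constant
estimator $\hat p_n=\frac12$ has risk at most $\frac12$.
\end{proof}

\section{The witness family and the confounding pair}\label{sec:witness}

\subsection{The missed-detection witness}

Let $W$ take values in $[0,1]$ with $\PP(W\le h)=h^{\beta+1}$ for $0\le h\le1$.

\begin{definition}[Missed-detection witness]\label{def:witness}
Let $F$ have a probability density $f:(0,1]\to(0,\infty)$ with $f(s)\sim Ls^\alpha$,
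where $L>0$ and $\alpha\ge0$. Let $\pi:(0,1]\to(0,1)$ be Borel, with a positive limit
at $0$. Set
\begin{equation}\label{eq:kernel}
K(\cdot\mid s)=\pi(s)\Law(s+W)+(1-\pi(s))\,\delta_2\qquad(0<s\le1),
\end{equation}
and $K(\cdot\mid s)=\Law(s+W)$ for all other $s\ge0$.
\end{definition}

\begin{proposition}[Membership]\label{prop:member}
Under \eqref{eq:constants}, every missed-detection witness $(F,K)$ lies in $\Mreg$.
\end{proposition}

\subsection{The confounding pair}

Integrating \eqref{eq:kernel} against $f$ gives
\begin{equation}\label{eq:observed}
KF=\int_0^1\Law(s+W)\,\pi(s)f(s)\,ds+\Bigl(1-\int_0^1\pi(s)f(s)\,ds\Bigr)\delta_2 ,
\end{equation}
which depends only on the product $\pi f$. Given two densities $f_0,f_1$ as in
Definition~\ref{def:witness} with the same $\alpha$, we equip them with
\begin{equation}\label{eq:pi}
\pi_0=\frac{f_1}{f_0+f_1},\qquad\pi_1=\frac{f_0}{f_0+f_1},
\qquad\text{so that}\qquad\pi_0f_0=\pi_1f_1 .
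\end{equation}

\begin{example}[An explicit instance]
Take $f_0(s)=1$, $f_1(s)=\frac32-s$ and $\tau=\frac12$. Then
$\pi_0(s)=(3-2s)/(5-2s)$ and $\pi_1(s)=2/(5-2s)$. The observed laws agree, while
$\psi(F_0)=(0,1,\frac12)$ and $\psi(F_1)=(0,\frac32,\frac58)$. With
Proposition~\ref{prop:member}, this instance already proves the existence statement
of \citet[Theorem~4.5]{Qi2026}.
\end{example}

\subsection{Other class constants}

If the default score is allowed to vary with $s$, the restriction
\eqref{eq:constants} can be removed. The following complement is proved in
Section~\ref{s:all}.

\begin{proposition}[Every non-empty class is confounded]\label{prop:all}
Take any admissible class constants for which $\Mreg$ is non-empty, and any
$\alpha\ge0$. Then $\Mreg$ has two members of shape $\alpha$ with the same observed
law and the same edges $\ell,u$, which differ in both $L$ and $p_\tau$.
\end{proposition}

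\section{Related work}\label{sec:related}

\subsection{Endpoint estimation under error}

For additive errors of bounded support, the exponent $\alpha+\beta+2$ occurs in the
endpoint estimation problem of \citet{GT2004}, which \citet{Qi2026} names as the
nearest classical analogue. For nonnegative $X$ and $Y$, the inclusions
\[
\{X\le h/2,\ Y\le h/2\}\subseteq\{X+Y\le h\}\subseteq\{X\le h,\ Y\le h\}
\]
are the usual way to see that lower-tail exponents add under independence. We use them
conditionally on $S$, with the uniformity in A6 taking the place of independence.

\subsection{Selection and contamination}

When the chance of observing an outcome depends on its value, the outcome distribution
is only partially identified \citep{Manski1989,Manski2003}. \citet{HM1995} treat the
related case of contaminated and corrupted data, and \citet{Mansouri2026} shows that
hidden outcomes can reverse a comparison of tail risks. Our witness is a selection
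model of this kind in which ``missing'' is recorded as the score $2$. The weights
\eqref{eq:pi} have the form of the acceptance rule of \citet{Barker1965}, which solves
the same balance equation. Lemma~\ref{lem:bridge} is Le~Cam's method for two identical
sampling laws; see \citet[Ch.~2]{Tsybakov2009}.

\subsection{Relation to the present paper}

The only earlier proof of the dichotomy that we know is that of \citet{Qi2026}. Its
shape half (Sections~S1--S5 and~S7 there) first locates the endpoint of $Q$. It then
writes $Q([a,a+h])$ as an exact integral involving an $s$-dependent depth, and bounds
this by two Beta integrals. We keep the observation that only $s\le h/c_-$
contributes, but bound the integrand by multiples of indicators. The endpoint then
comes out of the same bound. The price is a poorer constant, which plays no part in
identification. Section~\ref{s:sharp} recovers the constants of that paper.

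Its scale half (Sections~5, S8, S9 and~S11 there) dilates $S$ and divides the slope of
an affine kernel by the same factor. The cancellation is immediate, and the work lies
in membership. Axiom NA forces the slopes of such kernels away from $1$, while A3
forbids those slopes at infinity. Each location map therefore gets its own break
point, and the class constants are then chosen to accommodate both members. In our
witness the lower edge is the identity for both members, and the default score
supplies both the confounding and the non-additivity.

\section{Discussion and scope}\label{sec:scope}

\begin{remark}[Only the shape is identified]
Assume \eqref{eq:constants}, and take two latent laws as in
Definition~\ref{def:witness}. They can be completed to members of $\Mreg$ with a common
observed law if and only if their shapes agree. Necessity is
Theorem~\ref{thm:shape}, and sufficiency is the construction \eqref{eq:pi}.
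\end{remark}

\begin{remark}[The atom is inessential]
One may replace $\delta_2$ in \eqref{eq:kernel} by the uniform law on $[2,3]$, so that
every conditional law has a density. One may also add a positive constant to all
scores, so that $a>0$. The proof is the same after increasing $\bar b$.
\end{remark}

\begin{remark}[Anchors]
Our two members share both support edges, so knowledge of the edges alone does not
identify $L$ or $p_\tau$. This is consistent with Anchor~C of
\citet[Assumption~4.8]{Qi2026}, which assumes that the whole kernel is known and acts
injectively. We do not address Conjecture~4.9 of that paper, on the necessity of the
injectivity clause.
\end{remark}

\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\theHsection}{S\arabic{section}}
\renewcommand{\theHequation}{S\arabic{equation}}
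\begin{center}
{\LARGE\bf Supplementary Material}
\end{center}

\section{The two-sided bound}\label{s:bound}

\begin{proof}[Proof of Lemma~\ref{lem:exponent}]
The law $K(\cdot\mid s)$ has no mass below $\ell(s)$. So A6 provides
$\eta\in(0,s_R]$ such that
\begin{equation}\label{eq:mass}
\tfrac12\clo\,h^{\beta+1}\le K([0,\ell(s)+h]\mid s)\le2\chigh\,h^{\beta+1}
\qquad\text{for all }s,h\in(0,\eta].
\end{equation}
Let $0<h<\eta\min(1,c_-)$. We claim that, for every $s>0$,
\begin{equation}\label{eq:point}
\tfrac12\clo\,(h/2)^{\beta+1}\,\mathbf 1\{s\le h/(2c_+)\}
\;\le\;K([0,a+h]\mid s)\;\le\;
2\chigh\,h^{\beta+1}\,\mathbf 1\{s\le h/c_-\}.
\end{equation}
If $s\le h/(2c_+)$, then $\ell(s)+h/2\le a+h$ by \eqref{eq:corridor}, and
\eqref{eq:mass} at $h/2$ gives the lower bound. If $s\le h/c_-$, then
$a+h\le\ell(s)+h$, and \eqref{eq:mass} gives the upper bound. If $s>h/c_-$, then
monotonicity and \eqref{eq:corridor} give $\ell(s)\ge a+c_-\min(s,s_R)>a+h$, so the
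middle term vanishes. This proves the claim.

Since $F(\{0\})=0$, integrating \eqref{eq:point} against $F$ gives
\[
\tfrac12\clo\,(h/2)^{\beta+1}F\bigl(h/(2c_+)\bigr)\le Q([0,a+h])
\le2\chigh\,h^{\beta+1}F(h/c_-).
\]
Letting $h\downarrow0$ shows that $Q([0,a])=0$, so the middle term is $Q([a,a+h])$.
Now \eqref{eq:cdf} yields \eqref{eq:twosided}. The lower bound there is positive, so
$a=\min\supp Q$.
\end{proof}

\section{Membership and pair proofs}\label{s:pair}

\begin{proof}[Proof of Proposition~\ref{prop:member}]
The map $K$ is a mixture of two Markov kernels with Borel weights, hence a Markov
kernel. Axiom A1 holds with $s_0=1$. The support of $K(\cdot\mid s)$ is
$[s,s+1]\cup\{2\}$ for $0<s\le1$, and $[s,s+1]$ otherwise. Thus, for all $s\ge0$,
\[
\ell(s)=s,\qquad1\le w(s)\le2,\qquad m(s)=\tfrac12w(s)\in[\tfrac12,1],
\]
which gives A2--A5. For $0<s\le1$ and $0<h<1$, the interval $[s,s+h]$ misses the
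point $2$, so
\[
K([s,s+h]\mid s)=\pi(s)\,h^{\beta+1}.
\]
As $s_R\le1$ and $\pi(0+)>0$, this is A6 with $c_K=\pi$. Finally, the laws
$\Law(s+Z)$ all have the same width, whereas $w(s)=2-s$ on $(0,1]$ is not $F$-almost
everywhere constant. This gives NA.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scale}]
Note that $\tau<1$. Choose $\eps\in(0,\tau)$ with $\int_0^\eps L_is^\alpha\,ds<p_i$
for $i=0,1$. Let $f_i(s)=L_is^\alpha$ on $(0,\eps]$. On $(\eps,\tau]$ and on
$(\tau,1]$, let $f_i$ take the positive constant values that make $F_i(\tau)=p_i$ and
$F_i(1)=1$. Then $\psi(F_i)=(\alpha,L_i,p_i)$.

The functions $\pi_i$ of \eqref{eq:pi} take values in $(0,1)$, and
$\pi_i(0+)=L_{1-i}/(L_0+L_1)>0$. By Proposition~\ref{prop:member}, the resulting
witnesses $(F_i,K_i)$ lie in $\Mreg$. Since $\pi_0f_0=\pi_1f_1$,
equation~\eqref{eq:observed} gives $K_0F_0=K_1F_1$.
\end{proof}

\section{The estimation bridge}\label{s:bridge}

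\begin{proof}[Proof of Lemma~\ref{lem:bridge}]
The sample has law $Q^{\otimes n}$ under both members, and
$|\hat\phi_n-\phi_0|+|\hat\phi_n-\phi_1|\ge\Delta$ at every sample point. Taking
expectations gives the first bound. The two events
$\{|\hat\phi_n-\phi_i|\ge\Delta/2\}$ cover the sample space, which gives the second.
Neither bound depends on $n$, so the consistency statements follow.
\end{proof}

This completes the proof of the dichotomy.

\section{The affine sharpening}\label{s:sharp}

Lemma~4.1 of \citet{Qi2026} also comes with Beta-function constants. They are not
needed above. For completeness we recover them, by the integral used in that paper.

\begin{proposition}[Beta constants]
Let $(F,K)\in\Mstar$, and put $R(h)=Q([a,a+h])/(Lh^{\alpha+\beta+2})$ and
$B=\int_0^1t^\alpha(1-t)^{\beta+1}dt$. Then
\[
\clo\,c_+^{-(\alpha+1)}B\le\liminf_{h\downarrow0}R(h)
\le\limsup_{h\downarrow0}R(h)\le\chigh\,c_-^{-(\alpha+1)}B .
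\]
If $\ell(s)=a+cs$ on $(0,s_R]$ and $\clo=\chigh$, then
$R(h)\to\chigh\,c^{-(\alpha+1)}B$.
\end{proposition}

\begin{proof}
For small $h$, the upper bound in \eqref{eq:point} and the substitution $s=ht$ give
\[
R(h)=\int_0^{1/c_-}\frac{K([0,a+h]\mid ht)}{h^{\beta+1}}\cdot
\frac{f(ht)}{Lh^\alpha}\,dt .
\]
The integrand is uniformly bounded, by \eqref{eq:point} and A1. For fixed
$t\in(0,1/c_-)$, \eqref{eq:corridor} gives
\[
\ell(ht)+h(1-c_+t)\le a+h\le\ell(ht)+h(1-c_-t).
\]
By A1 and A6, the lower and upper limits of the integrand therefore lie between
$\clo\,(1-c_+t)_+^{\beta+1}t^\alpha$ and $\chigh\,(1-c_-t)^{\beta+1}t^\alpha$. These
functions integrate to the stated bounds, so Fatou's lemma in both directions proves
the first assertion. For the second, apply the first with $c_-=c_+=c$.
\end{proof}

\section{Further witnesses}\label{s:all}

\begin{proof}[Proof of Proposition~\ref{prop:all}]
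\emph{The constants.} Consider any member of $\Mreg$. By A3, $\bar b>0$. By A6, the
mass $K([\ell(s_R),\ell(s_R)+h]\mid s_R)$ is not constant in $h$, so $w(s_R)>0$. Then
A3 and A5 give $\bar b\ge m(s_R)>\ell(s_R)-s_R\ge(c_--1)s_R$. Hence, with
$b=(c_--1)_+s_R$, the number $d=(\bar b-b)/2$ is positive.

\emph{The edges.} We now build new members. Put
\[
\ell(s)=\min(c_-s,\ s+b),\qquad v(s)=2(s+b+d)-\ell(s).
\]
Then $\ell$ is increasing and equals $c_-s$ on $[0,s_R]$, and $v-\ell\ge2d$. For
$0<\eps<\tau/2$, let $u$ equal $v(0)$ on $I=(0,\eps)$, equal $v(\tau)$ on
$J=(\tau-\eps,\tau+\eps)$, and equal $v$ elsewhere. Since $v$ is continuous, we can fix
$\eps$ so that $|u-v|\le d$. The width and offset formed from $\ell$ and $u$ then
satisfy
\begin{equation}\label{eq:wm}
d\le w<\infty,\qquad0<b+\tfrac12d\le m\le b+\tfrac32d<\bar b .
\end{equation}

\emph{The latent laws.} Let $f_0(s)=s^\alpha e^{-s}/\Gamma(\alpha+1)$ on $(0,\infty)$.
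To obtain $f_1$, halve $f_0$ on the left half of each of $I$ and $J$, and spread the
removed mass uniformly over the right half of the same interval. Both laws satisfy A1
with shape $\alpha$. The change on $I$ halves $L$ and preserves $p_\tau$. The change on
$J$ strictly lowers $p_\tau$.

\emph{The kernels.} Define $\pi_i$ by \eqref{eq:pi} for $s>0$, put
$\pi_i(0)=\frac12$, and set
\[
K_i(\cdot\mid s)=\pi_i(s)\Law\bigl(\ell(s)+d\cdot W\bigr)+(1-\pi_i(s))\,\delta_{u(s)} .
\]
Both kernels have edges $\ell$ and $u$. So A5 holds, and \eqref{eq:wm} gives A2--A4.
For $0<h<d$ the mass of $[\ell(s),\ell(s)+h]$ is $\pi_i(s)(h/d)^{\beta+1}$, and
$\pi_i(0+)>0$, which gives A6. The width is strictly decreasing on $I$, where $f_i>0$,
which gives NA. Finally, $\pi_0f_0=\pi_1f_1$ implies
\[
K_0F_0-K_1F_1=\int_{I\cup J}\delta_{u(s)}\,\bigl(f_0(s)-f_1(s)\bigr)\,ds=0,
\]
because on each of $I$ and $J$ the function $u$ is constant and $f_0-f_1$ integrates
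to zero.
\end{proof}

\end{document}
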